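# Learning Graph Connectivity from the Final Status of a Single Node

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph learning asks for the edges of a network, given cascades that have spread over it. Woo, Ok and Yi studied this problem in the independent cascade (IC) model with known seeds and missing time logs. Their experiments recover much of the graph even when half of the nodes never report. We ask how many nodes have to report at all, and show that one is enough. It can be any node, and it need only say whether it was eventually infected.

For every connected bounded-degree network whose contacts transmit in both directions, with probabilities bounded away from 0 and 1, we recover the graph exactly from the random seeds and this one bit. The sample complexity and running time are polynomial in the inverse seed rate and in the inverse of the least influence of a node on the reporting node. They do not otherwise depend on distance, and the sample complexity is optimal up to a polynomial on every such network. When transmission is symmetric, the same bit determines every edge probability, without any degree bound or genericity assumption. For general directed graphs recovery is impossible, even from the node's infection time.

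## 1 Introduction

The connections that carry a disease or a rumor are usually unknown, and *graph learning* infers them from repeated cascades. The problem is well understood when every infection time is logged. Woo et al. [2020] considered incomplete logs. In their analysis the seeds are known and each node reveals its log independently in each cascade, so every node is seen many times. Their experiments also include a harder *fixed* scenario, in which some nodes never reveal a log. Their algorithm remains more than 80% accurate with half of the nodes silent, but their theory does not cover this case.

This raises a basic question: *how many nodes can be permanently silent before the graph is lost?* We study the extreme case, in which a single node, the *sensor*, reports only its final status. A distant edge then affects the data through a large, unknown network with many cycles. Learning outward from the sensor would lose a factor at every layer, and so would cost exponentially in the distance.

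We give an algorithm, Single-ENtrance Testing (`SENT`), that avoids this loss. It converts correlations between the seeds and the sensor into local statistics of the random set of nodes that can infect the sensor. It then considers the event that this set enters a given neighborhood through exactly one node. On that event, the rest of the network contributes one unknown factor, which cancels. Our results are as follows.

- **Recovery (Theorem 4.1).** Let $d$ be the maximum degree and $\rho$ the rate of reported seeds. Let $\kappa_*$ be the least amount by which seeding a node raises the sensor's infection probability. `SENT` recovers the graph from $O(\rho^{-3d}\kappa_*^{-2}\log n)$ cascades, even if some seeds go unreported.
- **Optimality (Theorem 4.2).** On each network, $\Omega(\max\{1/\rho,1/\kappa_*\})$ cascades are necessary.
- **Probabilities (Theorem 4.3).** For symmetric transmission, the data determine all edge probabilities. Equivalently, inhomogeneous bond percolation on a finite connected graph, with probabilities below one, is determined by the law of the vertex set of one vertex's cluster.

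For example, polynomially many cascades recover a strongly transmitting $\sqrt n\times\sqrt n$ grid from the status of one corner, without prior knowledge that the graph is a grid.

### 1.1 Related Work

Netrapalli and Sanghavi [2012] and Pouget-Abadie and Horel [2015] proved recovery guarantees under full observation. The guarantee of Woo et al. [2020] allows missing logs, but requires a positive revelation probability at every node and a locally tree-like base graph. Lokhov [2016] and Wilinski and Lokhov [2021] handle permanently hidden nodes by dynamic message passing, and assess recovery experimentally. Feng and Chen [2021] study identifiability on known graphs with hidden confounding nodes.

Other works remove the times or the labels. Amin et al. [2014] learn trees exactly from the seeds and the final statuses of all nodes. Narasimhan et al. [2015] bound the number of such samples needed to predict influence, which does not imply graph recovery. Lalovic and Kiss [2026] show that unlabeled infection times need not determine the graph of an SI epidemic.

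The closest work with a single observed node is that of Angluin et al. [2010]. They learn general IC networks from $O(n^2)$ queries, each of which activates chosen nodes, *suppresses* others, and returns the *exact* infection probability of an output node. Our learner is passive, cannot suppress, and receives one random bit per cascade. We know of no earlier recovery or identifiability theorem for general graphs with cycles under this observation structure.

We use several existing ideas. Live edges come from Kempe et al. [2003] and reverse reachable sets from Borgs et al. [2014]. Identity (2) is a form of the Fourier expansion of coverage functions; see Feldman and Kothari [2014]. Testing a candidate neighborhood against all small extensions follows Bresler et al. [2013], although our random set is not a Markov random field. Lemma 4.2 is a standard type of finite-energy argument, and (14) is a one-node form of the identity of Ball [1986].

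## 2 Model and Goal

**True graph.** Let $V$ be a set of $n\ge2$ nodes. Each ordered pair $uv$ of distinct nodes has a probability $\theta_{uv}\in[0,1)$, and the true graph $G^+$ consists of the pairs with $\theta_{uv}>0$. No candidate edges are given, that is, the base graph is complete.

The network is *reciprocal* if $\theta_{uv}>0$ implies $\theta_{vu}>0$, and *symmetric* if $\theta_{uv}=\theta_{vu}$ for all pairs. In a reciprocal network, $N(v)$ is the set of neighbors of $v$, and $N[v]=N(v)\cup\{v\}$.

**Cascade model.** We use the live-edge form of the IC model. Each node is a seed with probability $\theta_0\in(0,1/2]$. Each directed edge $uv$ is *live* with probability $\theta_{uv}$ and *dead* otherwise. All these choices are independent. The infection time of a node is the length of a shortest live path to it from a seed, or $\infty$ if there is no such path.

**Observation structure.** Fix a sensor $o\in V$. Each seed is reported independently with probability $r\in(0,1]$, and we put $\rho=r\theta_0$. The case $r=1$ is the known-seed assumption of Woo et al. A sample is a pair $(R,Y)$, where $R$ is the set of reported seeds and $Y$ is the indicator that $o$ is *never* infected. We observe $C$ independent samples.

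**Audibility.** Let $L$ be the set of nodes with a live path to $o$, including $o$ itself. Then $Y=1$ exactly when $L$ contains no seed. For an event $\mathcal E$ determined by the live edges, define

$$\mu(\mathcal E)=\mathbb P[\mathcal E,\,Y=1]=\mathbb E\big[\mathbb 1_{\mathcal E}(1-\theta_0)^{|L|}\big].\tag{1}$$

The *audibility* of $v$ is $\kappa(v)=\mu(v\in L)$. It equals $\mathbb P[Y=0\mid v\in R]-\mathbb P[Y=0]$, the rise in the sensor's infection probability when $v$ is known to be a seed. Let $\kappa_*=\min_{v\ne o}\kappa(v)$. This is positive for every connected reciprocal network.

**Goal.** An estimator may report a neighborhood for each $v\neq o$, or abstain on that node. It *recovers* $G^+$ if it reports all these neighborhoods correctly. We seek recovery with probability at least $1-\delta$.

## 3 Algorithm

We explain the ideas behind `SENT` in Section 3.1 and specify it in Section 3.2.

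### 3.1 Rationale

- **Reversal: From seeds to the set $L$.** Put $Z_x=\mathbb 1[x\in R]/\rho$. Given $L$ and $Y=1$, the variables $Z_x$ vanish on $L$, and are independent with mean one outside $L$. Hence, for $A\subseteq U\subseteq V$,

$$\mathbb E\Big[Y\prod_{x\in A}(1-Z_x)\prod_{x\in U\setminus A}Z_x\Big]=\mu(L\cap U=A).\tag{2}$$

  We can therefore estimate the pattern of $L$ on any small set, however far it lies from the sensor.

- **Localization: One entrance.** Conditioning on the neighbors of $v$ does not generally make $v$ independent of the rest of $L$, since $v$ may be what joins two of them. Independence does hold when exactly one neighbor lies in $L$. In contrast, two adjacent nodes are strictly positively correlated when exactly one of their outside neighbors lies in $L$. Such single-entrance events carry a constant fraction of the mass with which $L$ reaches the neighborhood at all.

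### 3.2 SENT: Description

**Overview.** The algorithm is given $\rho$, the bounds $d$ and $\varepsilon$ of assumption A2 below, and a target audibility $\kappa_0\in(0,1]$. Set

$$\gamma=\frac{\varepsilon^{2d+3}}4,\qquad \lambda=\varepsilon^{4d^2},\qquad \tau=\frac{\gamma\lambda\kappa_0}4,\qquad \sigma=\frac{\lambda\tau}{8d^2}.\tag{3}$$

For a table $m=(m_{ij})_{i,j\in\{0,1\}}$ whose total $\Sigma(m)=\sum_{i,j} m_{ij}$ is positive, let

$$\operatorname{cov}(m)=\frac{m_{11}}{\Sigma(m)}-\frac{m_{10}+m_{11}}{\Sigma(m)}\cdot\frac{m_{01}+m_{11}}{\Sigma(m)}=\frac{m_{00}m_{11}-m_{10}m_{01}}{\Sigma(m)^2}.\tag{4}$$

---

**SENT (Single-ENtrance Testing)**

**Input:** $C$ samples of $(R,Y)$, and $d,\varepsilon,\rho,\kappa_0$.

**Pattern estimation step.** For all $A\subseteq U$ with $|U|\le3d$, let $\hat\mu(L\cap U=A)$ be the sample mean of the variable in (2). Each event below is estimated by summing over its patterns on the nodes it mentions.

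**Neighborhood selection step.** For each $v\ne o$ with $\hat\mu(v\in L)\ge3\kappa_0/4$, report a smallest set $W\subseteq V\setminus\{v\}$ with $|W|\le d$ that passes the following tests. Abstain if there is none, and on all other nodes.

- **T1.** $\hat\mu(v\in L,\ L\cap W=\emptyset)\le\gamma/2$.
- **T2.** $\hat\mu(v\in L,\ |L\cap W|=1)\ge\tau$.
- **T3.** For every $u\notin W\cup\{v,o\}$, every $U$ with $W\subseteq U\subseteq V\setminus\{u,v\}$ and $|U|\le3d-2$, and every $A\subseteq U$ with $|A\cap W|\le1$, the table
$$\hat m_{ij}=\hat\mu\big(L\cap U=A,\ \mathbb 1[u\in L]=i,\ \mathbb 1[v\in L]=j\big)$$
satisfies $\Sigma(\hat m)<\sigma$ or $\operatorname{cov}(\hat m)\le\gamma/2$.

---

Test T1 detects an omitted edge to the sensor, and T3 detects any other omitted neighbor. Test T2 prevents a candidate from passing T3 merely because all the relevant events are rare.

**Running time.** There are $n^{O(d)}$ patterns and tests, so `SENT` uses $C\,n^{O(d)}$ arithmetic operations.

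## 4 Analysis

The sample complexity bounds use two assumptions.

**A1.** The network is reciprocal.

**A2.** Every node has at most $d$ neighbors, and every edge has $\varepsilon\le\theta_{uv}\le1-\varepsilon$, where $d\ge2$ and $0<\varepsilon\le1/2$.

The probabilities may vary between edges and between the two directions of a contact. Short cycles and supercritical spread are allowed.

### 4.1 Sample Complexity and Identifiability

**Sufficient sample complexity.** The guarantee holds node by node, so it also applies when part of the network is inaudible.

**Theorem 4.1.** *Assume A1 and A2, and let $\delta\in(0,1)$. There is a constant $K_1$, depending only on $d$ and $\varepsilon$, such that if*

$$C\ge K_1\frac{\log(n/\delta)}{\rho^{3d}\kappa_0^2},\tag{5}$$

*then the following holds with probability at least $1-\delta$. Every neighborhood reported by* `SENT` *is correct, and* `SENT` *reports the neighborhood of every $v\ne o$ with $\kappa(v)\ge\kappa_0$. In particular, it recovers $G^+$ if $\kappa_0\le\kappa_*$.*

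**Necessary sample complexity.** Call an estimator *$\delta$-sound* if, on every network satisfying A1 and A2, the probability that it reports some wrong neighborhood is at most $\delta$. `SENT` is $\delta$-sound under (5). The next bound applies to each individual network.

**Theorem 4.2.** *Assume A1 and A2, and let $G^+$ be connected with $n\ge d+2$. Any $\delta$-sound estimator that recovers $G^+$ with probability at least $1-\delta$ needs*

$$C\ge K_2(1-2\delta)\max\Big\{\frac1\rho,\frac1{\kappa_*}\Big\},\tag{6}$$

*where $K_2>0$ depends only on $d$ and $\varepsilon$. If $\theta_0\le1/n$, this remains true when the sensor also reveals its infection time.*

To compare the bounds, put $\Lambda=1/(\rho\kappa_*)$. Since $n\kappa_*\le\mathbb E[|L|(1-\theta_0)^{|L|}]\le1/\theta_0$, we have $n\le\Lambda$. For fixed $d$, $\varepsilon$ and $\delta<1/2$, the sample complexity of each such network therefore lies between

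$$\Omega(\Lambda^{1/2})\quad\text{and}\quad O(\Lambda^{3d}\log\Lambda).\tag{7}$$

The running time of `SENT` is also polynomial in $\Lambda$.

**Identifiability of the probabilities.** The last theorem does not need A2.

**Theorem 4.3.** *Among connected symmetric networks on $V$, the law of $(R,Y)$ determines $\theta_0$, $r$ and every $\theta_{uv}$.*

In a symmetric network, exploring $L$ from $o$ examines each contact in at most one direction. Thus $L$ has the law of the cluster of $o$ in bond percolation. For fixed $\theta_0$ and $r$, that law determines the law of $(R,Y)$, which gives the percolation statement in the introduction.

### 4.2 Proofs of Theorems

We use two lemmas, proved in Appendix A. The first gives the exact local law of $L$ under a single entrance.

**Lemma 4.1.** *Assume A1. Let $S\subseteq V\setminus\{o\}$, let $T$ be the set of nodes outside $S$ with a neighbor in $S$, and let $b\in T$. Let $\mathcal F$ be an event determined by $L\setminus S$ that implies $L\cap T=\{b\}$. Let $J_b$ be the set of nodes of $S$ with a live path to $b$ inside $S\cup\{b\}$. Then there is a number $\pi\ge\mu(\mathcal F)$ such that, for every $J\subseteq S$,*

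$$\mu(\mathcal F,\ L\cap S=J)=\pi\,\mathbb P[J_b=J]\prod_{x\in J}z_x,\qquad z_x=(1-\theta_0)\prod_{t\in T\setminus\{b\}}(1-\theta_{tx}).\tag{8}$$

*This also holds with $\theta_0=0$, in which case $\mu=\mathbb P$.*

For $S=\{v\}$, the lemma gives

$$\mu(\mathcal F,\ v\in L)=\frac{\theta_{vb}\,z_v}{1-\theta_{vb}}\;\mu(\mathcal F,\ v\notin L).\tag{9}$$

For $S=\{u,v\}$, write $p_x=\theta_{xb}$ and $q_x=1-p_x$. The table $m_{ij}=\mu(\mathcal F,\ \mathbb 1[u\in L]=i,\ \mathbb 1[v\in L]=j)$ is

$$\begin{aligned}
m_{00}&=\pi\, q_uq_v,\\
m_{10}&=\pi\, p_uq_v(1-\theta_{vu})\,z_u,\\
m_{01}&=\pi\, q_up_v(1-\theta_{uv})\,z_v,\\
m_{11}&=\pi\,(p_up_v+p_uq_v\theta_{vu}+q_up_v\theta_{uv})\,z_uz_v.
\end{aligned}\tag{10}$$

The second lemma shows that single entrances are not rare.

**Lemma 4.2.** *Assume A1 and A2. For all $M,W\subseteq V$ with $|M|\le2d$,*

$$\mu(|L\cap M|=1,\ |L\cap W|\le1)\ge\lambda\,\mu(L\cap M\ne\emptyset,\ |L\cap W|\le1).$$

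A node $v\ne o$ can belong to $L$ only if one of its neighbors does. So $|L\cap N[v]|=1$ means that $v\notin L$ and exactly one neighbor of $v$ lies in $L$. Under A2, the factor in (9) is at least $\varepsilon^d/2\ge\gamma$. Applying Lemma 4.2 with $M=N[v]$ and $W=\emptyset$, and summing (9) over $b$, we obtain

$$\kappa(v)\ \ge\ \mu(v\in L,\ |L\cap N(v)|=1)\ \ge\ \gamma\lambda\,\mu(L\cap N[v]\ne\emptyset)\ \ge\ \gamma\lambda\,\kappa(v).\tag{11}$$

**Proof of Theorem 4.1.** We first control the estimation errors. We then show that $N(v)$ passes the tests and that every passing set contains it.

*Step 1: Estimation.* Let $\xi=\gamma\sigma/100$. For $|U|\le3d$, the variable in (2) has absolute value at most $\rho^{-3d}$. Its second moment is also at most $\rho^{-3d}$, because the $Z_x$ are independent and both $\mathbb E Z_x^2$ and $\mathbb E(1-Z_x)^2$ are at most $1/\rho$. By Bernstein's inequality, its sample mean errs by more than $\xi$ with probability at most $2\exp(-C\xi^2\rho^{3d}/4)$.

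There are at most $(3n)^{3d}$ patterns, and $\xi/\kappa_0$ depends only on $d$ and $\varepsilon$. For a suitable $K_1$, all pattern estimates are therefore within $\xi$ with probability at least $1-\delta$. Assume this from now on.

Every $v\neq o$ with $\kappa(v)\ge\kappa_0$ is then examined, and every examined $v$ has $\kappa(v)\ge\kappa_0/2$. The error in T1 is at most $\xi<\gamma/2$. The error in T2 is at most $d\xi\le\tau/2$.

In T3, let $m$ be the true table and suppose $\Sigma(\hat m)\ge\sigma$. Then $\Sigma(m)\ge\sigma-4\xi>0$. For any sum $s$ of at most two entries,

$$\left|\frac{\hat s}{\Sigma(\hat m)}-\frac s{\Sigma(m)}\right|\le\frac{|\hat s-s|+|\Sigma(\hat m)-\Sigma(m)|}{\Sigma(\hat m)}\le\frac{6\xi}\sigma=0.06\gamma.$$

The first expression in (4) now gives $|\operatorname{cov}(\hat m)-\operatorname{cov}(m)|<\gamma/4$.

*Step 2: The set $W=N(v)$ passes.* Fix an examined node $v$. The true value in T1 is zero. By (11), the true value in T2 is at least $\gamma\lambda\kappa_0/2=2\tau$. So both tests pass.

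Consider a table in T3 with $\Sigma(\hat m)\ge\sigma$. If $A\cap N(v)=\emptyset$, then $m_{01}=m_{11}=0$. If $A\cap N(v)=\{b\}$, apply (9) to the two events $\{L\cap U=A,\ \mathbb 1[u\in L]=i\}$. This gives $m_{i1}=c\,m_{i0}$ with the same $c$ for $i=0,1$. In either case $\operatorname{cov}(m)=0$, so T3 passes.

*Step 3: Every passing set contains $N(v)$.* Suppose that $W$ passes and $u\in N(v)\setminus W$.

If $u=o$, the true value in T1 is at least $\mu(L=\{o,v\})$. Prescribing the states of the at most $2d$ edges entering $o$ or $v$ shows that this is at least $\varepsilon^{2d}/4\ge\gamma$. Thus T1 fails, a contradiction.

If $u\ne o$, put

$$M=N[u]\cup N[v],\qquad T=M\setminus\{u,v\},\qquad U=W\cup T.$$

Since $u$ and $v$ are adjacent, $|M|\le2d$ and $|U|\le3d-2$. By T2, $\mu(v\in L,\ |L\cap W|\le1)\ge\tau/2$. Lemma 4.2 then gives

$$\mu(|L\cap M|=1,\ |L\cap W|\le1)\ge\lambda\tau/2.$$

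On this event, the single node of $L\cap M$ lies in $T$. At most $(2d-2)(d+1)\le2d^2$ sets $A\subseteq U$ have $|A\cap T|=1$ and $|A\cap W|\le1$. One of them therefore satisfies

$$\mu(L\cap U=A)\ge\frac{\lambda\tau}{4d^2}=2\sigma.$$

For this set, $\Sigma(\hat m)\ge\sigma$.

Write $A\cap T=\{b\}$ and apply (10) with $\mathcal F=\{L\cap U=A\}$. We obtain

$$m_{00}m_{11}-m_{10}m_{01}\ge\pi^2q_uq_vz_uz_v\,(p_uq_v\theta_{vu}+q_up_v\theta_{uv}).$$

Here $q_u,q_v\ge\varepsilon$ and $z_u,z_v\ge\varepsilon^{d-1}/2$. The node $b$ is adjacent to $u$ or $v$, and both $\theta_{uv}$ and $\theta_{vu}$ are at least $\varepsilon$. So the last factor is at least $\varepsilon^3$, and the right side is at least $\gamma\pi^2\ge\gamma\,\Sigma(m)^2$. It follows that $\operatorname{cov}(\hat m)>3\gamma/4$, contradicting T3.

Hence $N(v)$ is the unique smallest passing set. □

**Proof of Theorem 4.2.** Let $G'$ be a network satisfying A1 and A2 whose graph differs from $G^+$. The estimator outputs the neighborhoods of $G^+$ with probability at least $1-\delta$ under $G^+$, and at most $\delta$ under $G'$. If single samples from the two networks can be coupled to differ with probability at most $\Delta$, then $C\Delta\ge1-2\delta$. We give two such couplings.

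First, since $n\ge d+2$, the sensor has a neighbor $x$ and a non-neighbor $y\ne o$. Obtain $G'$ by exchanging their labels, and relabel the whole cascade in the same way. The sensor's infection time is unchanged. The samples differ only if $x$ or $y$ is a reported seed, so we may take $\Delta=2\rho$.

Second, choose $v\neq o$ with $\kappa(v)=\kappa_*$ and a neighbor $t$ of $v$. Obtain $G'$ by deleting $vt$ and $tv$, and keep all other randomness. Primes refer to $G'$, while $N[v]$ still refers to $G^+$. We have $L'\subseteq L$. Unless $L'$ meets $\{v,t\}$, no live path to $o$ uses a deleted edge. So the statuses differ only if $Y'=1$ and $L'\cap N[v]\ne\emptyset$.

In $G^+$, both deleted edges are dead with probability at least $\varepsilon^2$, independently of everything else, and then $L=L'$. By (11), the statuses differ with probability at most

$$\mu'(L'\cap N[v]\ne\emptyset)\le\varepsilon^{-2}\mu(L\cap N[v]\ne\emptyset)\le\frac{\kappa_*}{\varepsilon^2\gamma\lambda}.$$

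The infection times differ with probability at most $\mathbb P[L'\cap N[v]\ne\emptyset]$. If $\theta_0\le1/n$, this is at most four times the preceding bound, because $(1-\theta_0)^n\ge1/4$. Thus $K_2=\varepsilon^2\gamma\lambda/4$ works in all cases. □

**Proof of Theorem 4.3.** Suppose that two models, with probabilities $\theta$ and $\theta'$, give the same law of $(R,Y)$. We derive sign relations for $\theta'-\theta$ and then apply a maximum principle.

*Step 1: The graph and the law of $L$ agree.* The law of $R$ gives $\rho$, and (2) with $U=V$ gives every $\mu(L=A)$. The left side of

$$\sum_A\mu(L=A)(1-\theta_0)^{-|A|}=1$$

is strictly increasing in $\theta_0$ when these masses are held fixed. This determines $\theta_0$, hence $r$ and the law of $L$.

Choose $d,\varepsilon,\kappa_0$ valid for both models. By Theorem 4.1, `SENT` with enough samples outputs each of the two graphs with probability at least $2/3$, under the same sampling law. So the graphs coincide.

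*Step 2: Sign relations.* Divide the nodes into layers by their distance from $o$. For $v\ne o$, let $B(v)$ be its set of neighbors in the preceding layer, and let $X_v=\prod_{t\in N(v)}(1-\theta_{tv})$. For nodes $v\neq o$ and edges $tv$, define

$$s(v)=\operatorname{sign}(X_v-X'_v),\qquad s(tv)=\operatorname{sign}(\theta'_{tv}-\theta_{tv}),\qquad g_{tv}=\frac1{\theta_{tv}}-\frac1{\theta'_{tv}}.$$

Note that $g_{tv}$ has sign $s(tv)$. We claim the following.

- **(a)** If $t\in B(v)$, or if $t$ is a neighbor of $v$ in the same layer with $B(t)\not\subseteq B(v)$, then $s(tv)=s(v)$.
- **(b)** If $t$ and $v$ are adjacent nodes of one layer and $a\in B(t)\cap B(v)$, then $s(tv)=\operatorname{sign}(g_{at}+g_{av})$.

For (a), some path from $o$ to $t$ meets $N[v]$ only in $t$. In the first case, take any shortest path. In the second, take a shortest path through a node of $B(t)\setminus B(v)$. The set $L$ equals the node set of this path with positive probability. So (9), with $\theta_0=0$, gives

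$$\frac{\mathbb P[L\cap N[v]=\{t,v\}]}{\mathbb P[L\cap N[v]=\{t\}]}=\frac{\theta_{tv}}{(1-\theta_{tv})^2}\,X_v.\tag{12}$$

The left side is the same in both models, and $x/(1-x)^2$ is strictly increasing on $(0,1)$. This proves (a).

For (b), a shortest path from $o$ to $a$ meets $N[t]\cup N[v]$ only in $a$. Apply (10) with $\theta_0=0$, $S=\{t,v\}$ and $\mathcal F=\{L\cap T=\{a\}\}$. All four entries are positive, and

$$\frac{m_{00}m_{11}}{m_{10}m_{01}}=\frac{1+\theta_{tv}\,(1/\theta_{at}+1/\theta_{av}-2)}{(1-\theta_{tv})^2}.\tag{13}$$

Again the left side is the same in both models. The right side is strictly increasing both in $\theta_{tv}$ and in $1/\theta_{at}+1/\theta_{av}$. This proves (b).

*Step 3: No node has all its edges moving in one direction.* Fix $v\ne o$, and let $L^0$ be the set of nodes with a live path to $o$ that avoids $v$. We have $v\notin L$ exactly when all edges from $v$ to $L^0$ are dead, and then $L=L^0$. Conditioning on $L^0$ gives

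$$\mathbb E\Big[\mathbb 1[v\notin L]\prod_{t\in L\cap N(v)}\frac1{1-\theta_{vt}}\Big]=1.\tag{14}$$

The same equation holds for $\theta'$, with the same law of $L$. For each $a\in B(v)$, the event $L\cap N[v]=\{a\}$ has positive probability. It is therefore impossible that $s(tv)\ge0$ for all $t\in N(v)$ while $s(av)=1$ for some $a\in B(v)$.

*Step 4: Maximum principle.* Suppose that some node has nonzero sign, and let $k$ be the deepest layer containing such a node. Among the nodes of layer $k$ with nonzero sign, choose one whose set $B(\cdot)$ is minimal under inclusion, and call this set $B$.

Let $Q$ consist of all nodes $t$ of layer $k$ with $B(t)=B$. Fix $a\in B$, and choose $v\in Q$ maximizing $|g_{av}|$. By (a), $g_{at}$ has sign $s(t)$ for each $t\in Q$, so $s(v)\ne0$. Exchanging the two models if necessary, assume $s(v)=1$. Each neighbor $t$ of $v$ falls into one of four cases.

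1. If $t\in B$, or if $t$ is in layer $k$ with $B(t)\not\subseteq B$, then (a) gives $s(tv)=1$.
2. If $t$ is in layer $k+1$, then (a), applied at $t$, gives $s(tv)=s(t)$. This is zero by the choice of $k$.
3. If $t$ is in layer $k$ with $B(t)\subsetneq B$, then (a), applied at $t$, gives $s(tv)=s(t)$. This is zero by the minimality of $B$.
4. If $t\in Q$, then $g_{at}+g_{av}\ge0$ by the choice of $v$, and (b) gives $s(tv)\ge0$.

This contradicts Step 3. Hence $s(v)=0$ for every $v\neq o$.

By (a), the two models now agree on every edge between layers, and on every edge within a layer whose ends have different sets $B(\cdot)$. By (b), they agree on the remaining edges. □

## 5 Consequences and Limits

We now apply the theorems to several observation scenarios, with $d$ and $\varepsilon$ fixed.

**A distant sensor.** Let $\theta_0=1/n$ and let $r$ be constant, so that a cascade has one seed on average. Then $\kappa(v)\ge\mathbb P[v\in L]/4$. Recovery takes polynomial time and polynomially many cascades whenever each node reaches the sensor with probability $n^{-O(1)}$.

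This covers every connected network of diameter $O(\log n)$ satisfying A1 and A2. It also covers square grids with a common edge probability close enough to one. There, the standard Peierls argument [Grimmett, 1999] bounds all connection probabilities below by a constant, although distances are of order $\sqrt n$.

**Fixed observation.** If $v$ is within distance $\ell$ of $o$, prescribing the states of all edges entering the nodes of a shortest path gives

$$\kappa(v)\ge(\varepsilon^d/2)^{\ell+1}.$$

Suppose that there are several sensors and every node is within distance $\ell\ge1$ of one. Run `SENT` at each sensor with error probability $\delta/n$. Every edge has an endpoint within distance $\ell$ of a sensor other than that endpoint. So $e^{O(\ell)}\rho^{-3d}\log(n/\delta)$ cascades recover all edges.

In the fixed scenario of Woo et al., each node is a sensor independently with a constant probability $f>0$. On a connected graph, a ball of radius $\ell<n$ contains more than $\ell$ nodes, so $\ell=O(\log n)$ with high probability. Exact recovery then takes polynomial time whenever $\rho\ge n^{-O(1)}$.

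**Impact of seed information.** Unreported seeds cost a factor of at most $r^{-3d}$ in (5). Some seed information is indispensable, by (6).

Even with $r=1$, the dependence on $\theta_0$ cannot be improved to the $1/\theta_0$ that Woo et al. obtain when all nodes sometimes report. Consider the paths $c-a-o-b-e$ and $e-a-o-b-c$, with a common edge probability. Given the seed set, the sensor's status has the same law in both unless at least two of $a,b,c,e$ are seeds. Distinguishing them thus takes $\Omega(\theta_0^{-2})$ cascades.

**Impact of edge directions.** Take the nodes $o,1,2,3$, with $\theta_{io}=\theta_{oi}=1/2$ for $i=1,2,3$ and

$$\theta_{12}=\theta_{23}=\theta_{31}=x,\qquad\theta_{21}=\theta_{32}=\theta_{13}=y.$$

Every transposition of $\{1,2,3\}$ exchanges $x$ and $y$, and every seed set is preserved by some such transposition. Exchanging $x$ and $y$ therefore leaves the joint law of the seeds and the sensor's infection time unchanged.

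With $x>y=0$, this gives two different directed graphs that cannot be distinguished, so A1 cannot simply be dropped from Theorem 4.1. With $x>y>0$, it shows that Theorem 4.3 fails if symmetry is weakened to reciprocity.

## 6 Conclusion

When random seeds are reported, the final status of any one node determines a connected reciprocal graph, and also its probabilities if they are symmetric. For bounded degree, we recovered the graph with a number of cascades that is optimal up to a polynomial on each network.

The results are theoretical: our constant $K_1$ is $\varepsilon^{-O(d^2)}$, and we report no experiments. Two quantitative questions remain open. The best exponent of $1/\rho$ lies between $2$ and $3d$, and we do not know whether it must grow with $d$. Theorem 4.3 identifies the probabilities but gives no rate for estimating them.

## A Proof of Lemmas

**Proof of Lemma 4.1.** Let $L^0$ be the set of nodes with a live path to $o$ that avoids $S$. Write $\mathcal F=\{L\setminus S\in\mathcal A\}$, where every set in the family $\mathcal A$ meets $T$ exactly in $b$. We claim that $\mathcal F\cap\{L\cap S=J\}$ occurs exactly when the following three conditions hold:

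1. $L^0\in\mathcal A$;
2. $J_b=J$;
3. every edge from $T\setminus\{b\}$ to $J$ is dead.

Suppose first that $\mathcal F$ occurs and $L\cap S=J$. Take a simple live path to $o$ from a node of $L\setminus S$. All its nodes lie in $L$. If it visited $S$, it would enter from one node of $T$ and leave to another, contradicting $L\cap T=\{b\}$. Hence $L\setminus S=L^0$, which gives condition 1.

A live path from a node of $S$ to $o$ must first leave $S$ at $b$, so $L\cap S\subseteq J_b$. The reverse inclusion holds because $b\in L$, and this gives condition 2. Condition 3 holds because a live edge from $T\setminus\{b\}$ to $J$ would put a second node of $T$ in $L$.

Conversely, suppose that the three conditions hold. Since $b\in L^0$, we have $L^0\cup J\subseteq L$. To prove equality, we check that no live edge $xy$ has $x\notin L^0\cup J$ and $y\in L^0\cup J$.

- If $x\notin S$ and $y\in L^0$, such an edge would put $x$ in $L^0$.
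- If $x\notin S$ and $y\in J$, then $x\in T\setminus\{b\}$, and the edge is dead by condition 3.
- If $x\in S$, then $y\in J\cup\{b\}$, because $L^0\cap T=\{b\}$. A live edge would put $x$ in $J_b=J$.

Thus $L=L^0\cup J$, which proves the claim.

The set $L^0$ depends on edges with both ends outside $S$. Condition 2 depends on edges starting in $S$, and condition 3 on edges from $T$ into $S$. These three families are disjoint, hence independent. Since $|L|=|L^0|+|J|$ on the event, we obtain (8) with

$$\pi=\mathbb E\big[\mathbb 1[L^0\in\mathcal A]\,(1-\theta_0)^{|L^0|}\big].$$

Summing (8) over $J$ and using $z_x\le1$ gives $\mu(\mathcal F)\le\pi$. □

**Proof of Lemma 4.2.** Suppose first that $o\in M$. When all edges into $o$ are dead, $L=\{o\}$. The left side is therefore at least $\varepsilon^d(1-\theta_0)$, while the total mass of $\mu$ is at most $1-\theta_0$. This proves the inequality in this case.

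Now let $o\notin M$, and condition on all edges with both ends outside $M$. They determine the set $L^0$ of nodes with a live path to $o$ that avoids $M$. Call the conditioning *good* if some $b\in M$ has an edge of $G^+$ into $L^0$ and satisfies $|(L^0\cup\{b\})\cap W|\le1$.

If $L\cap M\ne\emptyset$ and $|L\cap W|\le1$, then the last node of $M$ on a live path from $M$ to $o$ is such a $b$. Moreover, $|L|\ge|L^0|+1$. Hence

$$\mu(L\cap M\ne\emptyset,\ |L\cap W|\le1)\le\mathbb E\big[\mathbb 1[\text{good}]\,(1-\theta_0)^{|L^0|+1}\big].$$

For each good conditioning, fix one such $b$ and one edge from $b$ into $L^0$. At most $2d|M|\le4d^2$ directed edges touch $M$. With conditional probability at least $\varepsilon^{4d^2}=\lambda$, the chosen edge is live and all the others touching $M$ are dead. In that case $L=L^0\cup\{b\}$, so

$$\mu(|L\cap M|=1,\ |L\cap W|\le1)\ge\lambda\,\mathbb E\big[\mathbb 1[\text{good}]\,(1-\theta_0)^{|L^0|+1}\big].$$

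Combining the two inequalities proves the lemma. □
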